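# On the Role of Prompt Length in Prompt-attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prompt-attention is a one-layer model of prompt-tuning due to Oymak, Rawat, Soltanolkotabi and Thrampoulidis. On their contextual data, with a context vector of norm $Q$, one prompt multiplies the signal-to-noise ratio of average pooling by $e^{Q^2/4}$. We ask what $m$ prompts can achieve on the same data, which still contains only one context. We prove three results in the long-sequence limit. (1) The best multiplier has order $m\,e^{Q^2/4}$ in every dimension $d\ge3$. (2) Prompts along the context vector achieve only order $m^{1/4}e^{Q^2/4}$, and prompts orthogonal to the regressor at most $m^{1/2}e^{Q^2/4}$. (3) When relevant tokens are noisy, the growth is first linear, then of square-root order, and stops at the order attained by an oracle that knows the relevant tokens. The proofs rest on dimension-free inequalities for exponential sums, which we show to be sharp in order already in three dimensions.

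## 1 Introduction

Prompt-tuning adapts a frozen transformer by training a few vectors attached to its input (Lester et al., 2021; Li and Liang, 2021). Oymak et al. (2023) explain what one such vector does: it aligns with a context vector, and softmax then favors the tokens that carry this context. Their experiments use many prompt vectors, and they list a theory of multiple prompts as future work.

One would expect several prompts to help when there are several contexts to retrieve. The contextual data model has just one, and a single prompt can point at it exactly. This suggests a question.

> *Once one prompt has found the context, what are further prompts worth?*

Combining $m$ independent measurements improves the ratio of mean to standard deviation by $\sqrt m$. All prompts read the same tokens, so one might expect less than that. The answer turns out to be of order $m$, which raises a second question.

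> *Where must the prompts point to achieve this, and when does the improvement stop?*

**Contributions.**

- We determine the optimal gain of $m$ prompts up to absolute constants, uniformly in dimension $d\ge 3$, sparsity and context strength (Theorem 1).
- We show that three natural restrictions on the prompts give the smaller exponents $1/4$, $1/2$ and $3/4$ (Theorem 2).
- We extend the law to noisy relevant tokens, and find the prompt length needed to reach the oracle's order of performance (Theorem 3).
- We find the sharp order of the value and of the gradient of a sum of $n$ Gaussian translates relative to its $L^2$ norm. On the line these orders are $n^{1/4}$ and $n^{3/4}$. In every dimension $d\ge3$ they are $n^{1/2}$ and $n$ (Theorem 4).

**Related works.** The closest result is the exact error formula for one prompt in Oymak et al. (2023). Barnfield et al. (2025) allow noisy informative tokens and obtain detection thresholds and exact learning curves, also for one query. Marion et al. (2025) and Duranthon et al. (2025) establish Bayes optimality of attention in single-location regression. Multiple heads are studied by Deora et al. (2023), for optimization and generalization, and by Sagitova et al. (2026), where heads specialize to different latent directions. Gabet et al. (2026) analyze the deterministic infinite-sequence limit of attention on Gaussian mixtures. In our setting there is one context, and the error is decided by the fluctuations around that limit. To our knowledge, the dependence of this error on $m$ has not been determined before.

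On the analytic side, the one-dimensional orders follow from Erdélyi (2006). The idea of bounding a point value by the dimension of a translation-invariant space is due to Borwein and Erdélyi (2006); see also Erdélyi et al. (2020). The first inequality of Theorem 4 is a Gaussian version of this idea, and for imaginary exponents it follows from Vybíral (2020). The new parts of that theorem are the derivative bound and the sharpness of both bounds for *real* exponents. Nielsen (2026) uses translates that coalesce along a line to disprove a Besov-norm Bernstein inequality. A line gives only the exponent $3/4$ in our problem, so we use a curve. Its construction borrows random lacunary series and energy estimates from Kahane (1985), and a damping multiplier in the spirit of Beurling and Malliavin (1962).

## 2 Problem setting

### 2.1 Motivation: Longer prompts

Let $X\in\mathbb R^{T\times d}$ have rows $x_1,\dots,x_T$, and let $\phi$ be the softmax. Keeping $m$ prompt vectors in the derivation of Oymak et al. (2023, Section 2.1) gives
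$$f_\theta(X)=b+\sum_{j=1}^m w_j^\top X^\top\phi(Xq_j),\qquad \theta=\big(b,(w_j,q_j)_{j\le m}\big).$$
We call $q_j$ the prompts and $w_j$ the heads. The bias $b$ plays the role of their debiasing step. The test error is $\mathrm{err}_T(\theta)=\mathbb P(yf_\theta(X)\le0)$.

### 2.2 Contextual data model

The label $y$ is uniform on $\{\pm1\}$. A set $\mathcal R$ of $\lfloor\zeta T\rfloor$ tokens is relevant, where $0<\zeta<1$. With independent $z_t\sim\mathcal N(0,I_d)$,
$$x_t=\begin{cases}q_\star+yw_\star+\sigma z_t,&t\in\mathcal R,\\ z_t,&t\notin\mathcal R.\end{cases}\tag{DATA}$$
The case $\sigma=0$ is their core dataset model with standard Gaussian noise. Put $Q=|q_\star|$ and $W=|w_\star|$.

### 2.3 Baseline models

Let $\mathcal Q$ be the standard normal tail function, and set
$$\mathsf R=\sqrt{\zeta^2W^2T/(1-\zeta)}.$$
A classifier has **gain** $G$ if its limiting error is $\mathcal Q(G\,\mathsf R)$. There are three reference points.

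- **Average pooling** has gain $1$.
- **One prompt** at $q_\star/2$, with head $w_\star$, has gain $e^{Q^2/4}$ when $\sigma=0$ (Oymak et al., 2023).
- **The oracle** is the Bayes classifier that is told $\mathcal R$. Its limiting error is $\mathcal Q(W\sqrt{\zeta T}/\sigma)$, so its gain is $G_{\rm or}=\sigma^{-1}\sqrt{(1-\zeta)/\zeta}$. This is infinite when $\sigma=0$.

### 2.4 Assumptions and notations

**Assumption 1.** The context and regressor are orthogonal, and we choose coordinates with $w_\star=We_1$ and $q_\star=Qe_2$. The quantities $m,d,\zeta,\sigma,Q$ and $\mathsf R>0$ stay fixed as $T\to\infty$.

This is the weak-signal scaling under which the gain $e^{Q^2/4}$ was derived.

**Assumption 2.** All prompts satisfy $|q_j|\le B$, for an arbitrary fixed $B\ge Q/2+2$. Heads and bias are unrestricted.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $z$ for a standard Gaussian vector, and $\|h\|^2=\mathbb E\,h(z)^2$. For a generic point $x\in\mathbb R^d$, subscripts denote coordinates. Outside Appendix A, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ are absolute. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

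## 3 The gain of $m$ prompts

### 3.1 A formula for the optimal error

Define
$$Z(q)=\zeta e^{q^\top q_\star+\sigma^2|q|^2/2}+(1-\zeta)e^{|q|^2/2},\qquad E_q(x)=e^{q^\top x}/Z(q).$$
The first-order effect of one token on the output is the classical influence function
$$\psi_\theta(x)=\sum_{j=1}^m w_j^\top\nabla_qE_q(x)\big|_{q=q_j}=\sum_{j=1}^m w_j^\top\big(x-\nabla\log Z(q_j)\big)E_{q_j}(x).\tag{1}$$
For nonconstant $\psi$ let
$$\Gamma(\psi)=\frac{\mathbb E\,\partial_1\psi(q_\star+\sigma z)}{\sqrt{\operatorname{Var}\psi(z)+\frac{\zeta}{1-\zeta}\operatorname{Var}\psi(q_\star+\sigma z)}},\tag{2}$$
and let $\Gamma=0$ on constants. For a set $\mathcal P\subseteq\mathbb R^d$ containing $q_\star/2$, let $\Theta_m(\mathcal P)$ consist of the parameters whose prompts lie in $\mathcal P$ and obey Assumption 2. Put
$$G_m(\mathcal P)=\sup_{\theta\in\Theta_m(\mathcal P)}\Gamma(\psi_\theta),\qquad G_m=G_m(\mathbb R^d).$$

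**Proposition 1 (Optimal error).**
$$\lim_{T\to\infty}\ \inf_{\theta\in\Theta_m(\mathcal P)}\mathrm{err}_T(\theta)=\mathcal Q\big(G_m(\mathcal P)\,\mathsf R\big).$$

The infimum is inside the limit. Upper bounds on $G_m$ therefore also apply to parameters that depend on $T$ or on training data.

### 3.2 The linear law

**Theorem 1 (Main theorem).** Let $\sigma=0$. For all $d\ge3$ and $m\ge1$,
$$c\,m\,e^{Q^2/4}\ \le\ G_m\ \le\ \frac{2m+1}{\sqrt2}\,e^{Q^2/4}.$$
For $d=2$ the upper bound is unchanged, and the lower bound holds with $m/\log^{13}(2m)$ in place of $m$. The lower bounds are achieved with all prompts in an arbitrarily small neighborhood of $q_\star/2$.

Since $\mathsf R$ is proportional to $W\sqrt T$, using $m$ prompts is worth a factor of order $m^2$ in sequence length. Prompt length and context strength enter as separate factors, so the effect is present even when $Q=0$.

### 3.3 Where the prompts must point

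**Theorem 2 (Separation of prompt geometries).** Let $\sigma=0$.

1. **Along the context:** $G_m(\mathbb Re_2)\asymp m^{1/4}e^{Q^2/4}$.
2. **Orthogonal to the regressor:** $G_m(e_1^\perp)\le m^{1/2}e^{Q^2/4}$, and this order is attained when $d\ge4$.
3. **Spread along the regressor:** $G_m(q_\star/2+\mathbb Re_1)\asymp m^{3/4}e^{Q^2/4}$. Explicitly,
$$G_m(q_\star/2+\mathbb Re_1)^2\ \ge\ e^{Q^2/2}\sum_{0\le j\le (m-1)/2}(2j+1)\binom{2j}{j}4^{-j}.$$

Part 2 covers the usual division of labor, in which attention selects tokens and the head reads the label. That design cannot beat $\sqrt m$. To do better, the attention scores must themselves depend on the label direction. The sum in part 3 equals $1155/128>9$ at $m=9$, so nine such prompts already beat every choice of nine prompts orthogonal to $w_\star$.

### 3.4 Noisy relevant tokens

With $\sigma=0$ the relevant tokens are identical, and one might suspect that Theorem 1 depends on this degeneracy. The next result shows how far it persists.

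**Theorem 3 (Three regimes).** Suppose $0\le\sigma\le1/2$, $\sigma Q\le1$ and $d\ge3+\lfloor m\sigma^2\rfloor$. Then
$$G_m\ \asymp\ \min\Big\{m\,e^{Q^2/4},\ \ \frac{\sqrt m}{\sigma}\,e^{Q^2/4},\ \ G_{\rm or}\Big\}.$$

For example, let $Q\le1$ and $\zeta\le1/2$, and let $d$ be large enough. The number of prompts needed to reach the order of the oracle's gain is then of order $(\sigma\sqrt\zeta)^{-1}\vee\zeta^{-1}$. The square-root regime appears when $\zeta\ll\sigma^2$.

## 4 Sharp inequalities for exponential sums

A *real exponential polynomial* is a finite sum of terms $p(x)e^{a^\top x}$, with $p$ a real polynomial and $a\in\mathbb R^d$. Let $\mathcal V_n$ be the set of those that lie in a translation-invariant space of real exponential polynomials of dimension at most $n$. It contains every sum of $n$ real exponentials. By (1),
$$\psi_\theta-\mathbb E\psi_\theta(z)\in\mathcal V_{2m+1},\tag{3}$$
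because the functions $1$, $e^{q_j^\top x}$ and $(w_j^\top x)e^{q_j^\top x}$ span a translation-invariant space.

**Theorem 4.** In every dimension, each $h\in\mathcal V_n$ satisfies
$$|h(0)|\le\sqrt n\,\|h\|,\qquad|\partial_1h(0)|\le\frac n{\sqrt2}\,\|h\|.$$
For $d\ge3$, sums of $n$ real exponentials attain each bound up to an absolute constant. For $d=2$ they do so up to a factor $C\log^{13}(2n)$.

Multiplying by $e^{-|x|^2/4}$ turns an exponential sum into a sum of Gaussian translates, which gives the formulation in the introduction.

The extremal functions are limits of exponentials that coalesce along a curve. Call
$$h(x)=\sum_{k=0}^nc_k\,\partial_t^k\,e^{a(t)^\top x}\Big|_{t=0}$$
an **$n$-jet based at $a(0)$** if the $c_k$ are real and $a$ is a real-analytic curve in $\mathbb R^d$. By finite differences, an $n$-jet is a limit of sums of $n+1$ exponentials whose exponents lie on the curve, arbitrarily near $a(0)$.

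**Proposition 2 (Extremal jets).** For each $n\ge1$ there are $n$-jets $h_0,h_1$ on $\mathbb R^3$, based at $0$, such that
$$h_0(0)=1,\quad\|h_0\|\le Cn^{-1/2},\qquad\partial_1h_1(0)=1,\quad\|h_1\|\le Cn^{-1},\tag{4}$$
$$|\partial_1h_1(x)|+n^{-1/2}|\nabla\partial_1h_1(x)|\le Ce^{|x|^2/4}.\tag{5}$$
On $\mathbb R^2$, (4) holds with $C\log^{13}(2n)$ in place of $C$.

If imaginary exponents were allowed, we could add $n$ nearly orthogonal waves with frequencies of size $\sqrt n$. The sum would have slope of order $n^{3/2}$ and norm of order $n^{1/2}$. Prompts must be real, but by Cauchy's formula a jet along a real curve is also an average over the complex points $a(e^{i\vartheta})$. We build a curve for which most of these points are purely imaginary and well spread out. A trigonometric polynomial of degree $O(n)$ suppresses the remaining points.

## Discussion

A longer prompt helps even when there is nothing further to retrieve, because the heads can combine slightly different attention patterns to cancel the noise from irrelevant tokens. The optimal benefit is linear in the prompt length.

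These results concern expressivity, with $T\to\infty$ at fixed $m$. The constructions use nearby prompts with large cancelling heads, and the constant $c$ that our proof gives in Theorem 1 is very small. We do not determine 1) how large $T$ must be in terms of $m$, 2) which of the four exponents gradient descent reaches, or 3) whether a logarithmic loss is necessary for $d=2$.

## Appendix A. Proof of Proposition 1

In this appendix constants may depend on all the fixed parameters. Let $\Omega=[-B,B]^d$ and $k=2md$. Define
$$\widehat Z(q)=\frac1T\sum_te^{q^\top x_t},\qquad D_\theta F=\sum_jw_j^\top\nabla F(q_j).$$
Then $f_\theta=b+D_\theta\log\widehat Z$ and $\psi_\theta(x)=D_\theta E_{\bullet}(x)$.

**Step 1: Normalizing the heads.** For a functional $D$ on $C^k(\Omega)$, let $[D]$ be the maximum of $|DF|$ over monomials $F$ of degree less than $2m$ in each variable. We claim that
$$|D_\theta F|\le C\,[D_\theta]\,\|F\|_{C^k(\Omega)}.\tag{6}$$
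Let $\Pi F$ be the tensor-product Hermite interpolant whose nodes in coordinate $i$ are the $i$th coordinates of $q_1,\dots,q_m$, each listed twice. It has the same gradient as $F$ at every $q_j$, so $D_\theta F=D_\theta\Pi F$. Its Newton coefficients are mixed divided differences of total order at most $k$, so they are bounded by $C\|F\|_{C^k}$. Expanding in monomials gives (6).

**Step 2: A central limit theorem.** Condition on $y$. Every derivative of $\widehat Z-Z$ has mean $O(T^{-1/2})$ and variance $O(T^{-1})$, uniformly on $\Omega$. By Sobolev embedding, $\sqrt T(\widehat Z-Z)$ is bounded in probability in $C^{k+1}(\Omega)$, and hence tight in $C^k(\Omega)$. Since $Z\ge1-\zeta$,
$$\Delta_T:=\sqrt T(\log\widehat Z-\log Z)=\sqrt T(\widehat Z-Z)/Z+o_{\mathbb P}(1)\quad\text{in }C^k(\Omega).$$

Let $D\ne0$ be a continuous functional with $D1=0$, and put $\psi(x)=DE_\bullet(x)$. The function $\psi$ and its derivatives of order at most two are bounded by $C\|D\|e^{C|x|}$. Moreover,
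$$\zeta\,\mathbb E\psi(q_\star+\sigma z)+(1-\zeta)\,\mathbb E\psi(z)=D1=0.\tag{7}$$
If $\psi$ were constant, it would vanish by (7). Differentiating at $x=0$ would then give $D(p/Z)=0$ for every polynomial $p$, and density would force $D=0$. So $\psi$ is nonconstant, and
$$s^2:=(1-\zeta)\operatorname{Var}\psi(z)+\zeta\operatorname{Var}\psi(q_\star+\sigma z)>0.$$
Expand the relevant tokens to first order in $W$, and use (7) and $\zeta W\sqrt T=\mathsf R\sqrt{1-\zeta}$. The central limit theorem gives
$$D\Delta_T=T^{-1/2}\sum_t\psi(x_t)+o_{\mathbb P}(1)\ \Rightarrow\ \mathcal N\big(y\,s\,\mathsf R\,\Gamma(\psi),\,s^2\big).\tag{8}$$

**Step 3: The two bounds.** Fix $\theta$ with $D_\theta\ne0$ and set $b=-D_\theta\log Z$. By (8), its error tends to $\mathcal Q(\mathsf R\Gamma(\psi_\theta))$. This bounds the limit superior.

For the limit inferior, take any sequence $\theta_T$. If $D_{\theta_T}=0$, the error is at least $1/2$. Otherwise rescale $\theta_T$, keeping its prompts, so that $[D_{\theta_T}]=1$. By (6), every subsequence has a further subsequence on which $D_{\theta_T}\to D$ weak-$*$ and
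$$\sqrt T\,(b_T+D_{\theta_T}\log Z)\to\kappa\in[-\infty,\infty].$$
The limit satisfies $[D]=1$ and $D1=0$. Weak-$*$ convergence of a bounded sequence is uniform on compact sets, so tightness gives $(D_{\theta_T}-D)\Delta_T\to0$ in probability. By (8), the error converges to
$$\tfrac12\mathcal Q\big(\mathsf R\Gamma(\psi)+\kappa/s\big)+\tfrac12\mathcal Q\big(\mathsf R\Gamma(\psi)-\kappa/s\big)\ \ge\ \mathcal Q\big(\mathsf R|\Gamma(\psi)|\big).$$
Dominated convergence gives $\Gamma(\psi_{\theta_T})\to\Gamma(\psi)$. Negating the heads negates $\Gamma$, so $|\Gamma(\psi)|\le G_m(\mathcal P)$. ∎

## Appendix B. Proof of Theorem 4

Sharpness follows from Proposition 2 applied with $n-1$, or from $h=e^{x_1}$ if $n=1$. We prove the two inequalities here.

Let $h$ lie in a translation-invariant space $V$ as in the definition of $\mathcal V_n$. We may assume $\dim V=n$. The operator $\partial=\partial_1$ preserves $V$, and its eigenvalues there are real because the exponents are real. Let $\nu=\mathcal N(0,I_d/2)$. Choose an $L^2(\nu)$-orthonormal basis $f_1,\dots,f_n$ of $V$ in which $A_{kl}=\langle f_k,\partial f_l\rangle_\nu$ is upper triangular.

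**Step 1: The value.** Translation invariance gives the pointwise identity
$$h(u-v)=\sum_kf_k(u)c_k(v).\tag{9}$$
If $u,v\sim\nu$ are independent, then $u-v$ is standard Gaussian. Hence $\sum_k\|c_k\|_\nu^2=\|h\|^2$. Setting $v=u$ in (9) and integrating gives $h(0)=\sum_k\langle f_k,c_k\rangle_\nu$. Cauchy–Schwarz yields $|h(0)|\le\sqrt n\|h\|$.

**Step 2: The derivative.** Apply $Y=\partial-u_1$ to (9) in the variable $u$, set $v=u$, and integrate. Since $\int u_1\,d\nu=0$,
$$\partial_1h(0)=\sum_k\langle Yf_k,c_k\rangle_\nu.$$
It suffices to show that $\sum_k\|Yf_k\|_\nu^2\le n^2/2$.

The adjoint of $\partial$ in $L^2(\nu)$ is $\partial^*=2u_1-\partial$. Thus $Y=(\partial-\partial^*)/2$ and $\|\partial^*f_k\|_\nu^2=\|\partial f_k\|_\nu^2+2$. Expanding the square gives
$$\sum_k\|Yf_k\|_\nu^2=\tfrac12\big(n+\|A\|_F^2-\operatorname{tr}A^2\big)=\tfrac12\Big(n+\sum_{k<l}A_{kl}^2\Big).$$
By Bessel's inequality,
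$$\sum_lA_{kl}^2\le\|\partial^*f_k\|_\nu^2=\sum_lA_{lk}^2+2.$$
Summing over $k\le j$ and using triangularity gives $\sum_{k\le j<l}A_{kl}^2\le2j$. Summing this over $j<n$ gives $\sum_{k<l}A_{kl}^2\le n(n-1)$, as required. ∎

## Appendix C. Proof of Proposition 2

Let $d\in\{2,3\}$. Write $\mu$ for the uniform probability measure on $\mathbb R/2\pi\mathbb Z$. For an angle, $|\vartheta|$ denotes its distance to $2\pi\mathbb Z$.

### C.1 Parameters

Fix an integer $K\ge9$. For $0\le k\le K$ choose amplitudes $L_k$ and widths $\eta_k$ as follows.

- If $d=3$, take $L_0=2^{K/2}$ and $\eta_0=1/16$. For $k\ge1$ take $L_k=2^{2(K-k)/5}$ and $\eta_k=(K-k+1)^{-2}/32$.
- If $d=2$, take $L_k=2^{(K-k)/2}$ and $\eta_k=1/(8(K+1))$.

In both cases $L_k\ge1$, $L_0=2^{K/2}$, $L_K=1$ and $\sum_k\eta_k\le1/8$. Define
$$S_1=\sum_k2^kL_k^2\eta_k^{-11},\qquad S_2=\sum_k2^{-k}L_k^{-d},\qquad S_3=\sum_kL_k\eta_k^{-3}.$$
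Substituting $j=K-k$ gives
$$\begin{aligned}d=3:&\quad S_1\lesssim2^K,\quad S_2\lesssim2^{-K},\quad S_3\lesssim2^{K/2};\\ d=2:&\quad S_1\lesssim K^{12}2^K,\quad S_2\lesssim K2^{-K}.\end{aligned}\tag{10}$$
The bounds for $d=3$ use $1/3<2/5<1/2$. This is where the third dimension matters.

### C.2 Two building blocks

**Lemma 1.** For $0<\eta\le1/8$ there is a function $\beta_\eta$, holomorphic in the unit disc and continuous on its closure, with the following properties. Its Taylor coefficients are real, $\beta_\eta(0)=0$, and $|\beta_\eta|\le C_0\eta^{-3}$ for an absolute constant $C_0$. On $[\eta,2\pi-\eta]$ we have $\beta_\eta(e^{i\vartheta})=iv_\eta(\vartheta)$, where $v_\eta$ is real, $v_\eta(\pi)=0$ and $v_\eta'\ge1/8$.

*Proof.* Let $F(t)=\sum_{j\ge1}j^2t^j=t(1+t)/(1-t)^3$. With $\omega=\cot(\vartheta/2)$, we have $F(e^{i\vartheta})=iv(\vartheta)$ on $(0,2\pi)$, where
$$v=-\tfrac14(\omega+\omega^3),\qquad v'=\tfrac18(1+3\omega^2)(1+\omega^2)\ge\tfrac18.$$
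The function $v$ is odd about $\pi$. Fix a smooth even probability density $\chi$ with compact support in $(-1,1)$, and set
$$\beta_\eta(t)=\int F(te^{-i\eta s})\chi(s)\,ds=\sum_{j\ge1}j^2\,\widehat\chi(j\eta)\,t^j.$$
Since $\widehat\chi$ is real and decays rapidly, the coefficients are real and their absolute sum is at most $C_0\eta^{-3}$. On the stated arc the integral avoids the pole of $F$. There $v_\eta(\vartheta)=\int v(\vartheta-\eta s)\chi(s)\,ds$, which has the remaining properties. ∎

**Lemma 2.** For $0<\eta\le1/8$ and $M\ge1$ there is an even trigonometric polynomial of degree at most $\lceil8M\eta^{-4}\rceil$, with values in $[0,1]$, that is at most $e^{-M}$ for $|\vartheta|\le\eta$ and at least $1-e^{-M}$ for $|\vartheta|\ge\pi\eta$.

*Proof.* Let $N=\lceil8M\eta^{-4}\rceil$ and take $\mathbb P\big(\mathrm{Bin}(N,\sin^2(\vartheta/2))\ge N\eta^2/2\big)$. The success probability is at most $\eta^2/4$ in the first range and at least $\eta^2$ in the second. Hoeffding's inequality bounds both errors by $e^{-N\eta^4/8}$. ∎

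### C.3 The curve and the multiplier

Let $\xi_0,\dots,\xi_K$ be independent and uniform on $[-1,1]^d$. Let $r_k$ be the polynomial of Lemma 2 for $\eta_k$ and $M_k=(3C_0^2+1)L_k^2\eta_k^{-7}$. Define
$$a(t)=\sum_{k=0}^KL_k\,\beta_{\eta_k}\big(t^{2^k}\big)\,\xi_k,\qquad r(\vartheta)=\prod_{k=0}^Kr_k(2^k\vartheta).$$
The multiplier $r$ is deterministic. Writing $a_\vartheta=a(e^{i\vartheta})$, put
$$H_0(x)=\int r(\vartheta)\,e^{a_\vartheta^\top x}\,d\mu,\qquad H_1(x)=\int i\sin\vartheta\;r(\vartheta)\,e^{a_\vartheta^\top x}\,d\mu.$$
Both $r$ and $i\sin\vartheta\,r$ are Laurent polynomials in $t=e^{i\vartheta}$, with real coefficients and degree at most $CS_1$. The curve $a$ is real on $(-1,1)$, and $a(0)=0$. By Cauchy's formula, **$H_0$ and $H_1$ are real jets based at $0$, of order at most $CS_1$.**

We need two properties of $r$. First, the set $\mathcal G=\{\vartheta:|2^k\vartheta|\ge\pi\eta_k\text{ for all }k\}$ has measure at least $1-\sum_k\eta_k$. Since $e^{-M_k}\le\eta_k$,
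$$\mu(\mathcal G)\ge7/8\qquad\text{and}\qquad r\ge7/8\ \text{ on }\mathcal G.\tag{11}$$

Second, let $\mathcal B(\vartheta)=\{k:|2^k\vartheta|<\eta_k\}$. Only these levels contribute to $\operatorname{Re}a_\vartheta$. Cauchy–Schwarz with weights $\eta_k$, together with $|\xi_k|^2\le3$, gives
$$|\operatorname{Re}a_\vartheta|^2\le3C_0^2\sum_{k\in\mathcal B(\vartheta)}L_k^2\eta_k^{-7}.$$
By the choice of $M_k$,
$$r(\vartheta)\,e^{|\operatorname{Re}a_\vartheta|^2}\le\tau(\vartheta):=\exp\Big(-\sum_{k\in\mathcal B(\vartheta)}L_k^2\Big)\le1.\tag{12}$$

### C.4 The norms are small

For $\alpha,\alpha'\in\mathbb C^d$,
$$\Big|\mathbb E\,e^{\alpha^\top z}\,\overline{e^{\alpha'^\top z}}\Big|=e^{\frac12|\operatorname{Re}(\alpha+\alpha')|^2-\frac12|\operatorname{Im}(\alpha-\alpha')|^2}\le e^{|\operatorname{Re}\alpha|^2+|\operatorname{Re}\alpha'|^2-\frac12|\operatorname{Im}(\alpha-\alpha')|^2}.$$
Combining this with (12), for $j=0,1$,
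$$\|H_j\|^2\le\iint\tau(\vartheta)\tau(\vartheta')\,e^{-\frac12|\operatorname{Im}(a_\vartheta-a_{\vartheta'})|^2}\,d\mu(\vartheta)\,d\mu(\vartheta').$$
Fix $0\le k\le K$. The pairs with $\pi2^{-k-1}<|\vartheta-\vartheta'|\le\pi2^{-k}$ have measure $2^{-k-1}$. For such a pair there are two cases.

- If $k\in\mathcal B(\vartheta)\cup\mathcal B(\vartheta')$, the integrand is at most $e^{-L_k^2}\lesssim L_k^{-d}$.
- Otherwise $2^k\vartheta$ and $2^k\vartheta'$ have representatives in $[\eta_k,2\pi-\eta_k]$ that differ by at least $\pi/2$. By Lemma 1, the coefficient $\delta$ of $\xi_k$ in $\operatorname{Im}(a_\vartheta-a_{\vartheta'})$ satisfies $|\delta|\ge\pi L_k/16$. Averaging over $\xi_k$ alone bounds the integrand by $(\sqrt{2\pi}/(2|\delta|))^d\lesssim L_k^{-d}$.

The remaining pairs have measure $2^{-K-1}\le S_2$, and there the integrand is at most $1$. Therefore
$$\mathbb E_\xi\big(\|H_0\|^2+\|H_1\|^2\big)\le CS_2.\tag{13}$$

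### C.5 The value and the slope are large

By (11), $H_0(0)\ge49/64$. Next,
$$\partial_1H_1(0)=\sum_kL_kI_k\,\xi_{k,1},\qquad I_k=\int i\sin\vartheta\;r(\vartheta)\,\beta_{\eta_k}\big(e^{i2^k\vartheta}\big)\,d\mu.$$
The numbers $I_k$ are real and deterministic.

On $[\eta_0,2\pi-\eta_0]$, the integrand of $I_0$ is
$$-\sin\vartheta\;v_{\eta_0}(\vartheta)\,r(\vartheta)\ \ge\ \tfrac18\sin^2\vartheta\;r(\vartheta)\ \ge\ 0.$$
The set $\mathcal G\cap\{|\sin\vartheta|\ge1/2\}$ lies in this arc and has measure at least $2/3-1/8>1/2$. So the arc contributes at least $7/512$. Its complement contributes at most $C_0\eta_0^{-3}e^{-M_0}\le2^{-K}\le1/512$ in absolute value. Hence $I_0\ge1/100$.

Conditioning on everything except $\xi_{0,1}$ shows that $|\partial_1H_1(0)|\ge L_0I_0/2$ with probability at least $1/2$. By Markov's inequality, the sum in (13) is at most $3CS_2$ with probability at least $2/3$. Fix a realization with both properties, and set
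$$h_0=H_0/H_0(0),\qquad h_1=H_1/\partial_1H_1(0).$$
Then $\|h_0\|\lesssim S_2^{1/2}$ and $\|h_1\|\lesssim2^{-K/2}S_2^{1/2}$.

### C.6 Finishing the proof

For bounded $n$, take $h_0=1$ and $h_1=x_1$. For large $n$, (10) lets us choose $K$ so that the jets have order at most $n$, with $2^K\asymp n$ if $d=3$ and $2^K\asymp n/\log^{12}n$ if $d=2$. The bounds on $S_2$ then give (4) and its two-dimensional version.

Finally, (12) and $u^\top x\le|u|^2+|x|^2/4$ give $r(\vartheta)|e^{a_\vartheta^\top x}|\le e^{|x|^2/4}$. For $d=3$, each derivative in $x$ adds a factor of at most $\sup_\vartheta|a_\vartheta|\lesssim S_3\lesssim2^{K/2}$. Dividing by $|\partial_1H_1(0)|\gtrsim2^{K/2}$ gives (5). ∎

## Appendix D. Proofs of Theorems 1–3

### D.1 Shifting to the context

For $v\perp e_1$, relate two functions by $g(v+x)=e^{v^\top x/2}h(x)$. A change of variables gives
$$\|g\|=e^{-|v|^2/4}\|h\|,\qquad g(v)=h(0),\qquad\partial_1g(v)=\partial_1h(0).\tag{14}$$
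This correspondence preserves $\mathcal V_n$. By Leibniz's rule, it sends an $n$-jet $h$ along $a(t)$ to an $n$-jet $g$ along $v/2+a(t)$. Theorem 4 now yields, for $g\in\mathcal V_n$,
$$|g(v)|\le\sqrt n\,e^{|v|^2/4}\|g\|,\qquad|\partial_1g(v)|\le\frac n{\sqrt2}\,e^{|v|^2/4}\|g\|.\tag{15}$$

### D.2 From jets to prompts

Call $g$ **$m$-attainable** if it is a limit of functions $\psi_\theta$ with $m$ prompts. Here the functions and their gradients must converge pointwise, under a common bound that grows at most exponentially in $|x|$. For nonconstant $g$, dominated convergence then gives $G_m\ge\Gamma(g)$. Prompt counts add under sums.

Let $\bar x$ denote $x$ with its first coordinate negated, and let $g^{\rm odd}(x)=(g(x)-g(\bar x))/2$.

**Lemma 3.** Let $g$ be an $n$-jet along $a(t)$, with $a(0)\perp e_1$ and $|a(0)|<B$. Then $g^{\rm odd}$ is $2n$-attainable using prompts arbitrarily close to $a(0)$. If $g=g^{\rm odd}$, then $n$ prompts on the curve suffice.

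*Proof.* Write $e^{a(t)^\top x}=Z(a(t))E_{a(t)}(x)$. Leibniz's rule gives
$$g=c_0'E_{a(0)}+\widetilde g,\qquad\widetilde g=\sum_{k=1}^nc_k'\,\partial_t^kE_{a(t)}\big|_{t=0}.$$
By (1), $\partial_tE_{a(t)}$ is the influence function of the prompt $a(t)$ with head $a'(t)$. Its derivatives of order at most $n-1$ at $t=0$ are limits of finite differences on the common nodes $0,\varepsilon,\dots,(n-1)\varepsilon$. Hence $\widetilde g$ is $n$-attainable.

Since $Z(\bar q)=Z(q)$, reflecting all prompts and heads turns $\psi_\theta(x)$ into $\psi_\theta(\bar x)$. The function $E_{a(0)}$ does not depend on $x_1$. So $g^{\rm odd}=\widetilde g^{\,\rm odd}$ is $2n$-attainable.

If $g$ is odd in $x_1$, integrate the decomposition against $\zeta\mathcal N(q_\star,\sigma^2I)+(1-\zeta)\mathcal N(0,I)$. Every $E_q$ has integral $1$, so $\widetilde g$ has integral $0$. By symmetry $g$ also has integral $0$. Thus $c_0'=0$ and $g=\widetilde g$. ∎

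### D.3 Proof of Theorem 1

When $\sigma=0$, we have $\Gamma(\psi)=\partial_1\psi(q_\star)/\|\psi-\mathbb E\psi(z)\|$. The upper bound follows from (3) and (15) with $v=q_\star$.

For the lower bound with $m\ge2$, take $h_1$ from Proposition 2 with $n=\lfloor m/2\rfloor$, as a function of the first $d\wedge3$ coordinates. Define $g$ from $h_1$ by (14) with $v=q_\star$. By Lemma 3, $g^{\rm odd}$ is $m$-attainable with prompts near $q_\star/2$. Also $\partial_1g^{\rm odd}(q_\star)=1$ and $\|g^{\rm odd}\|\le e^{-Q^2/4}\|h_1\|$. Thus $G_m\ge e^{Q^2/4}/\|h_1\|$, which is the claim. For $m=1$, use $h_1=x_1$ and the last sentence of Lemma 3. ∎

### D.4 Proof of Theorem 2

**Parts 1 and 2.** If every $q_j\perp e_1$, then $\partial_1Z(q_j)=0$. So $\psi_\theta=x_1p+\psi_0$, where $p=\sum_jw_{j,1}E_{q_j}$ and neither $p$ nor $\psi_0$ depends on $x_1$. It follows that
$$\partial_1\psi_\theta(q_\star)=p(q_\star),\qquad\operatorname{Var}\psi_\theta(z)=\|p\|^2+\operatorname{Var}\psi_0(z).$$
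Heads parallel to $e_1$ make $\psi_0=0$. By (14), for $\mathcal P=\mathbb Re_2$ or $\mathcal P=e_1^\perp$,
$$G_m(\mathcal P)=e^{Q^2/4}\sup_h\frac{h(0)}{\|h\|}.$$
Here $h$ ranges over sums of $m$ exponentials with exponents $q_j-q_\star/2$. Their limits include every $(m-1)$-jet based at $0$ along a curve in $\mathcal P$.

Part 2 now follows from Theorem 4 and the function $h_0$ of Proposition 2, placed in coordinates $2,3,4$. For $m=1$ use $h=1$.

In part 1 the upper bound is Fact 1. For the lower bound, every polynomial in $x_2$ of degree less than $m$ is such a jet. By Fact 2, the squared supremum is at least $\sum_{2j<m}\binom{2j}j4^{-j}\gtrsim\sqrt m$.

**Part 3.** Let $q_j=q_\star/2+s_je_1$. Under (14), the function $\psi_\theta-\mathbb E\psi_\theta(z)$ corresponds to
$$h(x)=\sum_j\ell_j(x)e^{s_jx_1}-\gamma\,e^{-Qx_2/2},$$
with $\ell_j$ affine and $\gamma\in\mathbb R$. Average over standard Gaussian $x_2,\dots,x_d$. This preserves $\partial_1h(0)$ and does not increase $\|h\|$. Fact 1 with $n=2m+1$ gives the upper bound.

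Conversely, let $h$ be an odd polynomial in $x_1$ of degree at most $m$. It corresponds to an odd $m$-jet along $q_\star/2+te_1$. By Lemma 3, this jet is attainable with $m$ prompts on that line. Optimizing $h$ by Fact 2 gives the stated sum, which has order $m^{3/2}$. ∎

### D.5 Proof of Theorem 3

By Theorem 1 we may assume $\sigma>0$.

**Upper bound.** Let $\psi=\psi_\theta-\mathbb E\psi_\theta(z)$ and $n=2m+1$, and let $S$ be the numerator of (2). Put $s=\sqrt{1-\sigma^2}$ and $g(x)=\mathbb E\psi(sx+\sigma z)$. Both $g$ and $\partial_1g$ lie in $\mathcal V_n$, and $S=s^{-1}\partial_1g(q_\star/s)$.

Jensen's inequality gives $\|g\|\le\|\psi\|$. Gaussian integration by parts gives
$$s^{-1}\partial_1g(x)=\sigma^{-1}\,\mathbb E[z_1\psi(sx+\sigma z)],\tag{16}$$
so $\|s^{-1}\partial_1g\|\le\|\psi\|/\sigma$. The hypotheses imply $s^2\ge3/4$ and $Q^2/(4s^2)\le Q^2/4+1/3$. Apply the second inequality of (15) to $g$, and the first to $\partial_1g$, to get
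$$|S|\lesssim e^{Q^2/4}\big(m\wedge\sqrt m/\sigma\big)\|\psi\|.$$
At $x=q_\star/s$, (16) also gives $S^2\le\sigma^{-2}\operatorname{Var}\psi(q_\star+\sigma z)$. Hence $\Gamma(\psi_\theta)\le G_{\rm or}$.

**Lower bound.** Let $c_1\in(0,1]$ be a small absolute constant. Take integers $n\ge1$ and $0\le\ell\le d-3$, with either $n=1$ or $n\le c_1\sigma^{-2}$. Let $h=h_1^{\rm odd}$, with $h_1$ from Proposition 2 and $h_1=x_1$ if $n=1$. The function $h$ inherits the bounds (4) and (5) on $h_1$. Since it vanishes at $x_1=0$, it also satisfies $|h(x)|\le C|x_1|e^{|x|^2/4}$ on $\mathbb R^3$. Define
$$g(q_\star+x)=e^{Qx_2/2}\,h(x_1,x_2,x_3)\,\lambda(x),\qquad\lambda(x)=1+\sum_{i=4}^{\ell+3}\big(1-e^{x_i-1/2}\big).$$
Then $g$ is a sum of odd parts of $\ell+1$ jets of order $n$, based at $q_\star/2$ and at the points $q_\star/2+e_i$. By Lemma 3, it is $2n(\ell+1)$-attainable.

Direct calculation, using $\sigma\le1/2$, gives
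$$\|\lambda\|^2=1+(e-1)\ell,\qquad\mathbb E\lambda(\sigma z)\ge\frac{\ell+1}4,\qquad\mathbb E\lambda(\sigma z)^2\lesssim(\ell+1)^2.$$
For $z\in\mathbb R^3$, (5) gives $|\partial_1h(\sigma z)-1|\le C\sigma\sqrt n\,|z|e^{|z|^2/16}$. Since $\sigma Q\le1$, a small enough $c_1$ ensures
$$\mathbb E\big[e^{\sigma Qz_2/2}\partial_1h(\sigma z)\big]\ge\tfrac12.$$
This also holds for $n=1$, where $\partial_1h\equiv1$. The bound on $|h|$ gives $\mathbb E[e^{\sigma Qz_2}h(\sigma z)^2]\lesssim\sigma^2$.

The factors $e^{Qx_2/2}h$ and $\lambda$ depend on disjoint coordinates. Therefore
$$\mathbb E\,\partial_1g(q_\star+\sigma z)\ge\frac{\ell+1}8,\qquad\|g\|\lesssim\frac{e^{-Q^2/4}\sqrt{\ell+1}}n,\qquad\mathbb E\,g(q_\star+\sigma z)^2\lesssim\sigma^2(\ell+1)^2.$$
Substituting in (2),
$$\Gamma(g)\gtrsim\big(e^{Q^2/4}\,n\sqrt{\ell+1}\big)\wedge G_{\rm or}.$$

For $m\ge2$ choose
$$n=1\vee\big\lfloor(m/2)\wedge c_1\sigma^{-2}\big\rfloor,\qquad\ell+1=\lfloor m/(2n)\rfloor\wedge\big(1+\lfloor m\sigma^2\rfloor\big).$$
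Then $2n(\ell+1)\le m$ and $\ell\le d-3$. Also $n\asymp m\wedge\sigma^{-2}$ and $\ell+1\asymp1\vee m\sigma^2$, so $n\sqrt{\ell+1}\asymp m\wedge\sqrt m/\sigma$. For $m=1$ take $n=1$ and $\ell=0$. In that case $g$ is an odd $1$-jet, so one prompt suffices. ∎

## Appendix E. Useful facts

**Fact 1.** Let $h(x)=\sum_jp_j(x)e^{a_jx}$ on $\mathbb R$, with real polynomials $p_j$, real $a_j$, and $\sum_j(1+\deg p_j)\le n$. Then $|h(0)|\le Cn^{1/4}\|h\|$ and $|h'(0)|\le Cn^{3/4}\|h\|$.

*Proof.* Erdélyi (2006) proves the following, as a special case of his main theorem. If $U(t)=\sum_jP_j(t)e^{-(t-a_j)^2}$, with real $P_j$ and $a_j$ and $\sum_j(1+\deg P_j)\le n$, then
$$\|U^{(k)}\|_{L^2(\mathbb R)}\le Cn^{k/2}\|U\|_{L^2(\mathbb R)},\qquad k=1,2.$$
Apply this to $U(t)=h(2t)e^{-t^2}$, for which $\|U\|_{L^2}\asymp\|h\|$. Then use $F(0)^2\le\|F\|_{L^2}\|F'\|_{L^2}$ with $F=U$ and $F=U'$. ∎

**Fact 2.** Over nonzero univariate polynomials of degree at most $n$,
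$$\max_h\frac{h(0)^2}{\|h\|^2}=\sum_{2j\le n}\binom{2j}j4^{-j},\qquad\max_h\frac{h'(0)^2}{\|h\|^2}=\sum_{2j+1\le n}(2j+1)\binom{2j}j4^{-j}.$$
The second maximum is attained by an odd polynomial. Moreover, $\binom{2j}j4^{-j}\asymp(j+1)^{-1/2}$.

*Proof.* Expand $h$ in the orthonormal basis $\mathrm{He}_k/\sqrt{k!}$ and apply Cauchy–Schwarz. Use $|\mathrm{He}_{2j}(0)|=(2j-1)!!$, $\mathrm{He}_{2j+1}(0)=0$ and $\mathrm{He}_k'=k\,\mathrm{He}_{k-1}$. The last claim is Stirling's formula. ∎
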